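# The Fourth-Power Price of Rate Balancing in Selecting Top-$m$ Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sequential procedures for selecting the top $m$ of $k$ alternatives equalize estimated large deviations rates, and are justified by their limiting sampling ratios for fixed $k$. We determine the budget this principle needs in the Bayesian problem it is meant to solve. The means are independent normal variables and $m=\lfloor k^\gamma\rfloor$. Up to subpolynomial factors, the Bellman-optimal policy needs $k+m^2$ replications and equal allocation needs $km^2$. We prove that every rate-balancing policy needs at least $k+m^4$. The class includes the AOAm policy of Zhang, Peng, Zhang and Zhou and a rule that tracks the exact plug-in optimal ratios. The bound is attained within the class. Rate balancing is therefore polynomially suboptimal once $\gamma>1/4$, and polynomially worse than equal allocation once $\gamma>1/2$. The failure occurs with probability tending to one under the correct prior.

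## 1. Introduction

In top-$m$ selection, a budget of $T$ simulation replications is spent on $k$ alternatives to identify those with the $m$ largest means. Zhang et al. (2021) formulate the Bayesian version as a stochastic dynamic program whose objective is the integrated probability of correct selection (IPCS). They approximate its value function by the smallest standardized difference between a selected and an unselected alternative, which gives their AOAm policy. Following Glynn and Juneja (2004) and Peng et al. (2018), they assess the policy through the sampling ratios that maximize a static large deviations rate.

The same principle underlies the optimal computing budget allocation (OCBA) rules of Chen et al. (2008) and Gao and Chen (2015, 2016): sample where the estimated rate is smallest. Limiting ratios, however, do not say how close such a rule comes to the value of the dynamic program. We answer this question when the numbers of candidates and selections both grow. For $m=\lfloor k^\gamma\rfloor$, the required budgets are as follows, up to factors $k^{o(1)}$.

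| Policy | Required budget |
|---|---|
| Bellman-optimal policy | $k+m^2$ |
| Equal allocation | $km^2$ |
| Any rate-balancing policy, including AOAm | at least $k+m^4$ |
| Fair hardest-pair policies (Section 3) | exactly $k+m^4$ |

The fourth power comes from the motion of the selection boundary. Good alternatives with poor initial samples are discovered gradually, and each discovery moves the boundary up by one rank. A rate-balancing policy must separate the two alternatives at the current boundary before it makes another discovery. Along nearly $m$ ranks it meets two means about $m^{-2}$ apart, and separating them costs $m^4$ replications. Neither of the two belongs to the top $m$.

We next review the closest work. You et al. (2023) show that the balance equations for top-$m$ selection do not by themselves characterize the optimal ratios. Goldberger and Rudi (2026) give a top-$m$ policy with at least half the optimal posterior convergence rate. Wu and Zhou (2018) and Li and Wan (2026) show that tracking good ratios can lead to subexponential error probabilities, for instance when variances are unknown or inferior means tie. The idea that a tie can absorb the budget also appears in Jourdan et al. (2022), for greedy top-two rules, and in Komiyama (2022), for the Bayes policy.

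These results keep $k$ fixed. Here the variances are known, the means are distinct, and failure is the typical outcome. For large $k$, Li et al. (2024) study a different family of greedy top-$m$ rules. Our two benchmark rows use standard arguments. In particular, the upper bound in the first row is a gap-based bound of the kind in Kalyanakrishnan et al. (2012) and Bubeck et al. (2013).

The contributions are the following.

- We prove an $m^4$ lower bound, up to logarithms, for every policy that satisfies one geometric condition (Theorem 1).
- We prove a matching upper bound for a natural subclass (Theorem 2). This locates the transitions at $m=k^{1/4}$ and $m=k^{1/2}$.
- We give a two-alternative supermartingale and an induction over scales that control the boundary to the precision of a single rank.

Section 2 formulates the problem, and Section 3 defines the policy class. Section 4 states the results, and Section 5 concludes. The proofs are in the appendix.

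## 2. Problem Formulation

### 2.1. Bayesian Framework

Fix $\gamma\in(0,1)$, $\sigma>0$ and an integer $n_0\ge1$, and let $m=\lfloor k^\gamma\rfloor$. The means $\mu_1,\dots,\mu_k$ are independent $N(0,1)$ variables, with order statistics $\mu_{\langle1\rangle}>\dots>\mu_{\langle k\rangle}$. Given the means, replications are independent $N(\mu_i,\sigma^2)$ variables, and $\sigma$ is known.

After $n$ replications, the posterior of $\mu_i$ is $N(M_i(n),s_n^2)$, where $s_n^2=(1+n/\sigma^2)^{-1}$. Comparing covariances gives the representation
$$M_i(n)=W_i(1-s_n^2),\qquad \mu_i=W_i(1),\tag{1}$$
with independent standard Brownian motions $W_i$. At any stopping time of any policy, the unobserved parts of these paths are conditionally independent Brownian motions.

Every policy begins with $n_0$ replications of each alternative. Put
$$\bar s=s_{n_0},\qquad v=1-\bar s^2,\qquad Y_i=M_i(n_0)\sim N(0,v).$$
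Time $t\ge t_0=kn_0$ counts replications. An alternative is *sampled at time $t$* if it receives replication $t+1$. Write $M_i^t$ and $s_i^t$ for its posterior mean and standard deviation at time $t$. The $m$ alternatives with the largest $M_i^t$ are *selected* at time $t$.

### 2.2. Optimal Sampling Policy

Let $\mathrm{IPCS}_T$ be the probability that the set selected at time $T$ is the true top-$m$ set. The Bellman-optimal policy maximizes it. Policies may be randomized and may depend on $k$ and $T$.

A policy has *budget exponent* $e\ge1$ if, for every $\epsilon>0$ and as $k\to\infty$,

- $\mathrm{IPCS}_T\to1$ whenever $T\ge k^{e+\epsilon}$, and
- $\mathrm{IPCS}_T\to0$ whenever $t_0\le T\le k^{e-\epsilon}$.

Throughout, $L=\log k$, constants depend only on $(\gamma,\sigma,n_0)$, and $k$ is sufficiently large. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the policies considered. We write $x\pm y$ for $[x-y,x+y]$. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $\bar\Phi$.

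## 3. Rate-Balancing Allocation Policies

Let $u_t$ and $l_t$ be the $m$th and $(m+1)$th largest posterior means. The *gap* is $G_t=[l_t,u_t]$, and its midpoint $c_t$ is the *boundary*. For selected $i$ and unselected $j$, define
$$d_{ij}^t=\frac{M_i^t-M_j^t}{\sqrt{(s_i^t)^2+(s_j^t)^2}},\qquad D_t=\min_{i,j}d_{ij}^t .$$
The quantity $(d_{ij}^t)^2/(2t)$ is the posterior estimate of the pair's large deviations rate. A pair attaining $D_t$ is a *hardest pair*. Comparing any alternative $i$ with the alternative at the opposite end of the gap gives
$$D_ts_i^t\le |M_i^t-c_t|+|G_t|/2\le 2|M_i^t-c_t|.\tag{2}$$

**Definition 1.** A policy is *rate-balancing* if, almost surely, the alternative $i$ sampled at each time $t\ge t_0$ satisfies
$$\operatorname{dist}(M_i^t,G_t)\le D_ts_i^t.\tag{3}$$

**Lemma 1.** *The following policies are rate-balancing.*

*(a) Every policy that always samples a member of a hardest pair. AOAm is such a policy.*

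*(b) Every policy that samples an alternative maximizing $r_i(s_i^t)^2$, where $r$ is any positive solution of the plug-in balance equations. These equations require that, for some $z$, every alternative $i$ satisfies*
$$\min_{j\text{ on the other side of the gap}}\frac{(M_i^t-M_j^t)^2}{1/r_i+1/r_j}=z.$$

*(c) Every policy that samples an alternative minimizing $|M_i^t-c|/s_i^t$ for some separator $c\in G_t$.*

**Remark 1.** When they are run with posterior statistics, the rules OCBAss and OCBASS of Gao and Chen fall under (a). The exact rate-optimal ratios satisfy the equations in (b) (Zhang et al. 2021, Corollary 1). Thus (b) includes the policy that solves the rate optimization problem at every step and samples the alternative with the smallest precision relative to its target. Part (c) is the corresponding rule for the OCBAm ratios.

A hardest-pair policy is *fair* if, for a fixed $p>0$, each step samples a less-sampled member of the pair with conditional probability at least $p$. Examples are a coin toss and the information-directed choice of You et al. (2023).

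## 4. Asymptotic Budget Requirements

### 4.1. The Lower Bound

Define $q$ by $k\bar\Phi(q)=m$, and let $\rho=k\varphi(q)$. Then $q\sim\sqrt{2(1-\gamma)L}$ and $\rho\sim mq$. The true boundary is near $q$, where the means have density $\rho$. Set
$$H=4\sqrt L,\qquad h=30\sqrt{\log L},\qquad b=q\bar s+3h,\qquad y_*=q-(b+h)\bar s=vq-4h\bar s.$$
Call alternative $i$, and its mean, *reliable* if
$$|M_i(n)-(1-s_n^2)\mu_i|\le hs_n\quad\text{for all } n_0\le n\le k^5 .$$

**Lemma 2.** *The following statements hold w.h.p.*

*(a) For all $i$ and $n\ge n_0$, we have $|\mu_i|,|Y_i|\le2\sqrt L$ and $|M_i(n)-\mu_i|\le Hs_{\min(n,k^5)}$.*

*(b) For every interval $I$, put $\lambda=k\int_I\varphi$. The number of means in $I$ differs from $\lambda$ by at most $L\sqrt\lambda+L^2$. At most $2L^{-50}\lambda+L^2$ of them are unreliable.*

*(c) Every interval $I\subset q\pm1/L$ with $\rho|I|\ge L^3/3$ contains at least $3\rho|I|/4$ reliable means and at most $2\rho|I|$ means.*

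**Lemma 3.** *Under any policy, w.h.p. $l_{t'}\ge u_t-8$ for all $t_0\le t\le t'$. In particular, $|G_t|\le8$ and $l_t\ge\sqrt v\,q-9$ for all $t$.*

The next lemma shows that reliable alternatives hold the boundary in place.

**Lemma 4.** *Assume the conclusions of Lemmas 2 and 3. Let $t\le t'\le k^5$, $D_t\ge b-1$ and $|c_t-q|\le5$.*

*(a) If $i$ is reliable and $|\mu_i-q|\le6$, then*
$$|M_i^{t'}-\mu_i|\le|\mu_i-c_t|/2\qquad\text{and}\qquad|\mu_i-c_t|\ge D_ts_i^t/3.$$

*(b) Suppose that $c_t\pm x\subset q\pm1/L$ and $\rho x\ge L^3/2$. If at most $\rho x/3$ posterior means lie on different sides of $c_t$ at times $t$ and $t'$, then $G_{t'}\subset c_t\pm x$.*

Call $i$ *hidden* if $Y_i\le y_*$ and $q+L^{-2}\le\mu_i\le q+L^{-1}$. By (3), a rate-balancing policy cannot sample a hidden alternative before the stopping time
$$\tau=\min\{t\ge t_0:\ l_t-D_t\bar s\le y_*\}.$$

**Lemma 5.** *There is a constant $C_1\ge2$ such that w.h.p. at least $Q=mL^{-C_1}$ alternatives are hidden, and all hidden alternatives belong to the true top $m$. For a rate-balancing policy and $T\le k^5$, the following hold w.h.p. on $\{\tau\le T\}$.*

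*(a) $D_\tau\ge b$.*

*(b) $G_t\subset q\pm L^{-21}$ for $\tau\le t\le T$.*

*(c) At least $m+Q/2$ means exceed $c_\tau$.*

At time $\tau$, the boundary thus still has many ranks to climb. We must exclude cascades of reclassifications that could carry it past a near tie. The following lemma shows that two alternatives cannot approach the boundary together.

**Lemma 6.** *Let $\eta=L^{-5}$ and $\theta=L^{-2}$. Under any policy, w.h.p. the following holds for all $t_0\le\alpha<t'\le k^5$ and all $i\ne j$. Put $\zeta_a^t=|M_a^t-c_\alpha|/s_a^t$. Suppose that whenever one of $i,j$ is sampled at a time $\alpha<t<t'$, its value of $\zeta^t$ exceeds the other's by at most $\eta$. Then*
$$\max(\zeta_i^{t'},\zeta_j^{t'})\ge\max(\zeta_i^{\alpha+1},\zeta_j^{\alpha+1})-\theta .$$

For $\beta\le b$, the times $t\in[\tau,T]$ with $D_t\ge\beta$, together with $T$, divide $[\tau,T]$ into closed intervals. Call these *$\beta$-cycles*. An alternative is sampled in the cycle $[\alpha,\alpha']$ if it is sampled at some time $\alpha\le t<\alpha'$.

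**Lemma 7.** *Let $w=L^{11}/\rho$. There is a deterministic $b'\in[b-1,b]$ with the following property. For a rate-balancing policy and $T\le k^5$, w.h.p. every $b'$-cycle $[\alpha,\alpha']$ satisfies:*

*(a) $G_t\subset c_\alpha\pm w$ for $\alpha\le t\le\alpha'$;*

*(b) at most one alternative with $|\mu_i-c_\alpha|>w$ is sampled in the cycle.*

**Theorem 1.** *There is a constant $C$ such that, under every rate-balancing policy and every budget*
$$t_0\le T\le m^4/(\log k)^C,$$
*w.h.p. at least $m/(\log k)^C$ of the true top-$m$ alternatives are not selected at time $T$. In particular, $\mathrm{IPCS}_T\to0$.*

**Remark 2.** The failure also concerns approximate selection. Under equal allocation with $n$ replications each, Lemma 2(a) shows that a missed alternative lies within $2Hs_n$ of $\mu_{\langle m+1\rangle}$. By Lemma 2(c), a budget of $k$ times a fixed power of $\log k$ therefore already misses fewer alternatives than the bound in Theorem 1.

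### 4.2. Sharpness and Comparison with the Optimal Policy

**Theorem 2.** *Every fair hardest-pair policy has budget exponent $\max(1,4\gamma)$.*

Call an alternative *contested* at time $t$ if it belongs to a pair with $d_{ij}^t<6H$. The *screening policy* samples a least-sampled contested alternative until the first time that none is contested. After that time it may follow any rule.

**Theorem 3.**

*(a) If $T\le m^2$, then $\mathrm{IPCS}_T\to0$ under every policy. If $T\ge(k+m^2)L^7$, then $\mathrm{IPCS}_T\to1$ under the screening policy, and hence under the Bellman-optimal policy.*

*(b) Under equal allocation, $\mathrm{IPCS}_T\to0$ if $T\le km^2$, and $\mathrm{IPCS}_T\to1$ if $T\ge km^2L^5$.*

Theorems 1 and 3 give the following comparison.

**Corollary 1.** *Let $T=\lceil k^e\rceil$ with $\max(1,2\gamma)<e<4\gamma$. The value of the dynamic program tends to one, while the IPCS of every rate-balancing policy tends to zero. If also $e>1+2\gamma$, the IPCS of equal allocation tends to one.*

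**Remark 3.** For fixed $k$, screening ends almost surely. Otherwise some pair would be contested infinitely often with both sample sizes diverging, which is impossible for distinct means. Screening can therefore precede any rule that attains the optimal ratios from every starting state. Optimal limiting ratios are compatible with the optimal budget exponent. The loss comes from balancing the estimated rates at every step.

## 5. Conclusions

For $m=\lfloor k^\gamma\rfloor$, the best budget exponent available to rate-balancing policies is $\max(1,4\gamma)$. The Bellman-optimal policy has exponent $\max(1,2\gamma)$, and equal allocation has exponent $1+2\gamma$. A preliminary screening stage removes the loss.

For AOAm itself and for exact ratio tracking, only the lower bound is proved. The logarithmic factors have not been optimized, so the theorems do not predict the outcome of experiments with moderate $k$. Unequal variances, rules based on raw sample means, and the case of $m$ proportional to $k$ are not covered.

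## Appendix. Theoretical Supplements

### Proof of Lemma 1

We suppress the time index.

(a) For a hardest pair $(i,j)$, inequality (2) gives
$$M_i-M_j\le Ds_i+Ds_j\le Ds_i+(u-M_j).$$
Hence $M_i-u\le Ds_i$. The argument for $j$ is symmetric.

AOAm samples the alternative that maximizes the value of $D^2$ obtained by updating its variance alone. The hardest pair is almost surely unique. Indeed, for each of the countably many vectors of sample sizes, a tie is a nontrivial polynomial equation in independent normal variables. Updating an alternative outside the hardest pair leaves $D$ unchanged, whereas updating either member strictly increases it. So AOAm samples a member.

(b) Let $a$ be sampled, and put $\tilde s_i^2=r_as_a^2/r_i$. Then $s_i\le\tilde s_i$ for all $i$, with equality at $a$. With the standard deviations $\tilde s_i$, the balance equations put $a$ in a hardest pair, whose value $\tilde D$ is at most $D$. Part (a) gives $\operatorname{dist}(M_a,G)\le\tilde Ds_a\le Ds_a$.

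(c) Let $z$ be the minimum, attained at $a$. For all selected $i$ and unselected $j$, we have $M_i-M_j\ge z(s_i+s_j)$. Thus $D\ge z$ and $\operatorname{dist}(M_a,G)\le zs_a\le Ds_a$. ∎

### Proof of Lemma 2

Part (a) follows from normal tail bounds and a union bound over $i\le k$ and $n\le k^5$. For $n>k^5$, use (1) and the reflection principle.

By (1), reliability depends only on the bridge $W_i(x)-xW_i(1)$, which is independent of $\mu_i$. Reversed in time, this bridge has the form $B(y)-yB(1)$ with $y=s_n^2$ and $B$ a Brownian motion. The alternative is reliable if $|B(y)|\le h\sqrt y/2$ on $[s_{k^5}^2,1]$. This range consists of $O(L)$ dyadic blocks, and on each the failure probability is at most $2e^{-h^2/16}$. So an alternative is unreliable with probability at most $L^{-50}$.

Apply Bernstein's inequality to the $O(k^2)$ intervals whose endpoints are normal quantiles of orders $j/k$. Every interval lies between two of these whose expected counts differ by at most two. This proves (b). Part (c) follows because $k\varphi=(1+o(1))\rho$ uniformly on $q\pm1/L$. ∎

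### Proof of Lemma 3

Fix an integer $x\in[0,L]$. Start each path at $0$, reveal the $Y_i$ one at a time, and then follow the policy. An alternative *crosses* when its posterior mean first exceeds $x+1$. At that moment, reveal its whole path for the purposes of the analysis. This does not change the conditional laws of the other paths.

Condition on everything revealed earlier and on a crossing at the current step. The new value is a normal variable with mean at most $x+1$ and variance at most one, conditioned to exceed $x+1$. By log-concavity of $\bar\Phi$, its overshoot is stochastically at most $|N(0,1)|$. The rest of the path is a Brownian motion of duration at most one. Hence the path

- stays above $x$ with conditional probability at least $1-2\bar\Phi(1)>2/3$, and
- ever exceeds $x+7$ with conditional probability at most $4\bar\Phi(3)<1/100$.

Apply Azuma's inequality to the first $4m$ crossings, adding dummy trials if there are fewer. Except with probability $e^{-\Omega(m)}$, more than $m$ of these paths stay above $x$, and fewer than $m$ ever exceed $x+7$.

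On this event, $u_t>x+7$ implies that more than $4m$ crossings have occurred by time $t$. Then $l_{t'}>x$ for all $t'\ge t$. Take a union bound over $x$. By Lemma 2(a), posterior means never exceed $L$, so $l_{t'}\ge u_t-8$ whenever $u_t>7$. Finally, $u_{t_0}=\sqrt v\,q+o(1)$ in probability, which forces $u_t>7$ at all times. ∎

### Proof of Lemma 4

(a) Put $s=s_i^t$ and $E=((q+6)s+h)s$. Reliability gives $|M_i^{t''}-\mu_i|\le E$ for all $t\le t''\le k^5$. By (2) and $|G_t|\le8$,
$$(b-1)s\le|\mu_i-c_t|+E+4\le15+(q\bar s+6+h)s .$$
Thus $(2h-7)s\le15$, and $s=o(1)$. Since $h=o(q)$ and $D_t\ge q\bar s$, it follows that $E\le D_ts/6$. Using (2) again,
$$|\mu_i-c_t|\ge D_ts/2-E\ge D_ts/3\ge2E.$$
This proves both claims.

(b) By Lemma 2(c), at least $\rho x/2$ reliable means lie in $(c_t,c_t+2x/3]$. By (a), their posterior means at time $t'$ lie in $(c_t,c_t+x]$. At most $m+\rho x/3$ posterior means then exceed $c_t$, so fewer than $m$ exceed $c_t+x$. Hence $u_{t'}\le c_t+x$. Symmetrically, more than $m$ posterior means are at least $c_t-x$, so $l_{t'}\ge c_t-x$. ∎

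### Proof of Lemma 5

Given $\mu_i$, the variable $Y_i$ is $N(v\mu_i,v\bar s^2)$. For $\mu_i\in[q+L^{-2},q+L^{-1}]$, the conditional probability that $Y_i\le y_*$ is at least $\bar\Phi(5h/\sqrt v)=L^{-O(1)}$. A binomial tail bound gives at least $Q$ hidden alternatives. Lemma 2(b) gives $|\mu_{\langle m\rangle}-q|\le L^{-30}$, so they belong to the true top $m$.

*Step 1: an upper bound on $c_\tau$.* By Lemma 3,
$$D_\tau\bar s\ge l_\tau-y_*\ge(\sqrt v-v)q-9.$$
By (2), each selected alternative has posterior probability at most $\bar\Phi(D_\tau/2)\le k^{-2\xi}$ of satisfying $\mu_i\le c_\tau$, for a constant $\xi>0$. Let $U$ count the selected alternatives that do. Markov's inequality gives $U\le mk^{-\xi}$ w.h.p. At least $m-U$ means exceed $c_\tau$, so Lemma 2(b) gives $c_\tau\le q+L^{-30}$.

*Step 2: a lower bound on $c_\tau$.* Let $i$ be reliable and unselected at time $\tau$, with $|\mu_i-q|\le1$. Consider the concave function
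$$\psi(s)=\mu_i(1-s^2)+(D_\tau-h)s.$$
Reliability and (2) give $\psi(s_i^\tau)\le u_\tau$. On the other hand,
$$\psi(\bar s)\ge vq-1+(u_\tau-8-y_*)-h\bar s=u_\tau-9+3h\bar s>u_\tau .$$
Concavity forces $\mu_i=\psi(0)\le u_\tau$.

Since $k\bar\Phi(q+1)\le me^{-q}$, Lemma 2(b) shows that more than $m$ reliable means lie in $[q-L^{-30},q+1]$. One of them is unselected, so $u_\tau\ge q-L^{-30}$. Consequently $|c_\tau-q|\le5$ and $l_\tau\ge q-9$. Hence $D_\tau\ge b+h-9/\bar s\ge b$, which proves (a).

By Lemma 2(b), every interval of length $L^{-31}$ in $q\pm6$ contains a reliable mean. Apply Lemma 4(a) to one such mean on each side of $c_\tau$. This gives $|G_\tau|\le3L^{-31}$, and therefore $|c_\tau-q|\le2L^{-30}$.

*Step 3: later times.* By Lemma 4(a), an alternative that is unselected at $\tau$ and has $\mu_i>c_\tau$ is unreliable or has $\mu_i>q+6$. Together with Step 1 and Lemma 2(b), this shows that w.h.p. at most $2mL^{-49}$ alternatives have $\mu_i$ and $M_i^\tau$ on opposite sides of $c_\tau$.

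Given the history at $\tau$, this count is a sum of independent indicators. Let $\Theta$ be its conditional mean. By Chebyshev's inequality, the count is at most $\Theta/2$ with conditional probability at most $4/\Theta$. Hence $\Theta\le4mL^{-49}$ w.h.p.

By the reflection principle, the conditional expected number of paths that reach $c_\tau$ after time $\tau$ is at most $2\Theta$. So w.h.p. at most $mL^{-48}$ paths do. Lemma 4(b) with $x=L^{-30}$ proves (b).

*Step 4: displacement.* Hidden alternatives have not been sampled since $t_0$. They are therefore unselected at $\tau$, and their means exceed $c_\tau$. At least $m-U+Q\ge m+Q/2$ means exceed $c_\tau$, which proves (c). ∎

### Proof of Lemma 6

We first show that for $0<a\le2$ and $r>0$,
$$(1+ar)^{-1/2}+(1+a/r)^{-1/2}\le2(1+a)^{-1/2}.\tag{4}$$
Put $y=[(1+ar)(1+a/r)]^{-1/2}$, so that $0<y\le1/(1+a)$. The square of the left side equals $1+2y+(1-a^2)y^2$. For $a\le2$ this is nondecreasing on that range of $y$. The right endpoint corresponds to $r=1$, which proves (4).

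Fix $\alpha,i,j$. Let $\nu=(\log2)/\eta$ and
$$\Lambda_t=\big(e^{\nu\zeta_i^t}+e^{\nu\zeta_j^t}\big)^{-1/2}.$$
Suppose that $i$ is sampled at time $t$ and $\zeta_i^t\le\zeta_j^t+\eta$. The increment of $M_i$ is conditionally centered normal, and $s_i$ decreases. Therefore $\zeta_i^{t+1}\ge\zeta_i^t+Z$, where
$$Z=\operatorname{sgn}(M_i^t-c_\alpha)\,(M_i^{t+1}-M_i^t)/s_i^{t+1}$$
is conditionally symmetric. Apply (4) with $a=e^{\nu(\zeta_i^t-\zeta_j^t)}\le2$ and $r=e^{\nu|Z|}$. It shows that the conditional mean of $\Lambda_{t+1}$ is at most $\Lambda_t$. The same holds with $i$ and $j$ exchanged.

Start $\Lambda$ at time $\alpha+1$, and stop it before the first sample that violates the hypothesis. The result is a nonnegative supermartingale. A decrease of more than $\theta$ in $\max(\zeta_i,\zeta_j)$ multiplies $\Lambda$ by at least $e^{\nu\theta/2}/\sqrt2$. By the maximal inequality, this has probability at most $\sqrt2\cdot2^{-L^3/2}$. A union bound over the at most $k^7$ choices of $(\alpha,i,j)$ completes the proof. ∎

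### Proof of Lemma 7

Assume the conclusions of Lemmas 2–6. Set
$$b_r=b-3r\theta,\qquad\delta_r=2^{-r}L^{-20}.$$
Let $R$ be the largest $r$ with $\rho\delta_r\ge L^3$. Then $R\le2L$, so $b':=b_{R+1}\ge b-1$. We prove the following statement by induction on $r\le R+1$:

$(S_r)$ Throughout every $b_r$-cycle $[\alpha,\alpha']$, we have $G_t\subset c_\alpha\pm\delta_r$.

Lemma 5(b) gives $(S_0)$. Assume $(S_r)$ with $r\le R$, and fix a $b_r$-cycle $[\alpha,\alpha']$. Define $\zeta$ relative to $c_\alpha$. Call $i$ *far* if $|\mu_i-c_\alpha|>L^7\delta_r$.

*Step 1: at most one far alternative is close to the boundary at a time.* For a far alternative, Lemma 2(a) gives $\delta_r/s_i^t\le(\zeta_i^t+H)L^{-7}$. Within the cycle, (2) gives $D_t\le\zeta_i^t+\delta_r/s_i^t$. If $i$ is sampled, (3) gives $\zeta_i^t\le D_t+\delta_r/s_i^t$. Hence far alternatives satisfy
$$\zeta_i^t\ge\min(D_t,L)-\eta/2,\tag{5}$$
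$$\zeta_i^t\le D_t+\eta/2\quad\text{if $i$ is sampled at $t$ and }D_t\le L/2.\tag{6}$$

By (5), all far alternatives have $\zeta^\alpha\ge b_r-\eta/2$. At time $\alpha+1$, all but at most one still satisfy this bound. For $\alpha<t<\alpha'$ we have $D_t<b_r\le L/2$. So (5) and (6) verify the hypothesis of Lemma 6 for every pair of far alternatives. Therefore
$$\text{at each time of the cycle, at most one far alternative has }\zeta^t<b_r-2\theta.\tag{7}$$

*Step 2: at most one far alternative is sampled in each subcycle.* The $b_{r+1}$-cycles subdivide the $b_r$-cycles. Suppose that two far alternatives are sampled in one $b_{r+1}$-cycle inside $[\alpha,\alpha']$. Let $i$ and $j$ be the first two, sampled for the first time in that subcycle at times $t_1<t_2$.

Then $D_{t_2}<b_{r+1}$, so (6) gives $\zeta_j^{t_1}=\zeta_j^{t_2}\le b_{r+1}+\eta/2$. Next, (5) gives $D_{t_1}\le b_{r+1}+\eta$, and (6) gives $\zeta_i^{t_1}\le b_{r+1}+2\eta$. Since $2\eta<\theta$, both $\zeta_i^{t_1}$ and $\zeta_j^{t_1}$ are below $b_r-2\theta$. This contradicts (7).

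*Step 3: the next scale.* Consider the boundary at the start of such a subcycle. By Lemma 4(a), reliable alternatives that are not far stay on their side of it. By Step 2 and Lemma 2(b), the number of alternatives that change side during the subcycle is at most
$$1+6L^{-43}\rho\delta_r+L^2\le\rho\delta_r/6 .$$
Lemma 4(b) with $x=\delta_r/2$ proves $(S_{r+1})$.

Finally, $\delta_R<2L^3/\rho$, so $(L^7+1)\delta_R\le w$. Statement $(S_{R+1})$ gives (a). A mean farther than $w$ from the initial boundary of a $b'$-cycle is far for the enclosing $b_R$-cycle, so Step 2 gives (b). ∎

### Proof of Theorem 1

Suppose first that $\tau>T$. The hidden alternatives still have posterior means at most $y_*<l_T$, so at least $Q$ true top-$m$ alternatives are missed. From now on, assume $\tau\le T$. Put
$$x=\frac{Q}{40\rho},\qquad g=\frac{L^{13}}{\rho^2x}.$$
Then $w\le x$ and $g\le40L^{13+C_1}/m^2\le1/\rho$. Take $C=2C_1+27$, so that the budget restriction gives $s_T\ge g$.

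A *trap* is a pair of reliable alternatives whose means differ by at most $g$, with no unreliable mean within $4w$ of either.

*Step 1: w.h.p. every interval of length $x$ in $q\pm1/L$ contains a trap.* Temporarily replace the number of alternatives by a Poisson variable with mean $k$. The reliable and unreliable means then form independent Poisson processes. On $q\pm1/L$, their intensities are $(1+o(1))\rho$ and at most $2L^{-50}\rho$.

A fixed interval of length $x/2$ contains $\lfloor x/(20w)\rfloor$ disjoint blocks of length $10w$. Each block has no unreliable mean with probability at least $1/2$. At the center of each block, place $\lfloor1/(\rho g)\rfloor$ adjacent cells of length $g$. Each cell contains at least two reliable means with probability $\Omega((\rho g)^2)$.

Thus the blocks independently produce traps with probability $\Omega(\rho g)$ each. The probability that none does is at most
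$$\exp\{-\Omega(\rho gx/w)\}=\exp\{-\Omega(L^2)\}.$$
Conditioning on exactly $k$ alternatives multiplies this bound by at most $3\sqrt k$. A union bound over a grid of mesh $x/2$ proves the claim.

*Step 2: the boundary cannot pass a trap.* Fix a trap in $(c_\tau,c_\tau+x)$. At any time $t\in[\tau,T]$ with $D_t\ge b'$, Lemma 4(a) shows that both members satisfy $|\mu_i-c_t|>s_T\ge g$. So $c_t$ lies below both means or above both.

Suppose that $c_t$ passes from below the trap to above it between two consecutive such times $\alpha<\alpha'$. By Lemma 7(a), the trap lies within $w$ of $c_\alpha$. By Lemma 4(a), both members are selected at $\alpha$ and unselected at $\alpha'$. The selected set has constant size, so at least two other alternatives satisfy
$$M_i^\alpha<c_\alpha<c_{\alpha'}<M_i^{\alpha'}.$$
Both were sampled in the cycle. By Lemma 7(b), one of them has $|\mu_i-c_\alpha|\le w$. Its mean is within $2w$ of the trap, so it is reliable. Lemma 4(a), applied at $\alpha$ and at $\alpha'$, now gives $\mu_i<c_\alpha$ and $\mu_i>c_{\alpha'}$. This is a contradiction.

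Every $b'$-cycle therefore starts with its boundary below $c_\tau+x$. Lemma 7(a) gives
$$u_T\le c_\tau+x+w\le c_\tau+2x.$$
If $\tau=T$, this bound follows directly from Lemma 4(b).

*Step 3: counting the errors.* By Lemma 2(c), at least $3\rho x/4\ge Q/60$ reliable means lie in $(c_\tau+4x,c_\tau+5x]$. By Lemma 4(a), their posterior means at time $T$ exceed $c_\tau+2x$, so they are selected.

The interval $(c_\tau,c_\tau+5x]$ contains at most $10\rho x=Q/4$ means. By Lemma 5(c), more than $m$ means exceed $c_\tau+5x$. Hence these $Q/60$ or more selections are all wrong, and at least as many true top-$m$ alternatives are missed. ∎

### Proof of Theorem 2

Theorem 1 gives the lower bound. For the upper bound, assume the conclusions of Lemmas 2 and 3. We use the following fact, valid for any policy:
$$\text{if }D_t\ge6H\text{ for some }t\le k^5,\text{ the selection is correct at all times }t'\ge t.\tag{8}$$
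Indeed, (2) and Lemma 2(a) give $|M_i^{t'}-\mu_i|\le Hs_i^t\le|M_i^t-c_t|/3$ for all $t'\ge t$. So $\mu_i$ and $M_i^{t'}$ lie on the same side of $c_t$ as $M_i^t$.

*Step 1: few alternatives are relevant.* Call $i$ *relevant* if it is sampled after initialization and, at some later time $t'$, satisfies $\mu_i\ge l_{t'}-1$. Let $f$ be the joint density of $(Y_i,\mu_i)$. We claim that w.h.p. every relevant alternative satisfies
$$kf(Y_i,\mu_i)\le\bar m:=m\,e^{C_2\sqrt L}\tag{9}$$
for a constant $C_2$.

Call $j$ *regular* if $W_j$ stays within $2$ of its linear interpolation on $[v,1]$. This event is independent of $(Y_j,\mu_j)$ and has probability at least $1-2e^{-8}$. With $y=(s_j^t/\bar s)^2$, a regular alternative satisfies
$$M_j^t+D_ts_j^t\ge(1-y)\mu_j+y(Y_j+D_t\bar s)-2 .$$
By (2), it is therefore selected whenever $\min(\mu_j,Y_j+D_t\bar s)>u_t+2$.

Let $i$ be relevant, and let $t$ be the first time it is sampled after initialization. Condition (3) and Lemma 3 give
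$$Y_i+D_t\bar s\ge l_t\ge u_t-8,\qquad\mu_i\ge u_t-9.$$
Hence all regular alternatives with $Y_j>Y_i+12$ and $\mu_j>\mu_i+12$ are selected at time $t$. There can be at most $m$ of them.

By a binomial tail bound, w.h.p. every unit lattice square in $[-3\sqrt L,3\sqrt L]^2$ with expected count at least $4m$ contains more than $m$ regular alternatives. So some lattice square within a bounded distance of $(Y_i,\mu_i)$ has expected count below $4m$. The function $\log f$ is $O(\sqrt L)$-Lipschitz on this box, which proves (9).

*Step 2: near ties among relevant alternatives.* Consider the alternatives in the deterministic region defined by (9) and $|Y_i|,|\mu_i|\le2\sqrt L$. Their means have intensity at most $4\sqrt L\,\bar m$ on an interval of length $4\sqrt L$. The expected number of ordered pairs at distance in $dz$ is thus at most $A\,dz$, where $A=128L^{3/2}\bar m^2$.

With probability at least $1-1/L$, no distance is below $1/(AL)$. The sum of the inverse squares of all larger distances has expectation at most $A^2L$. Therefore, w.h.p.,
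$$\sum_{i\ne j\text{ relevant}}(\mu_i-\mu_j)^{-2}\le A^2L^2=m^4k^{o(1)}.\tag{10}$$

*Step 3: counting replications.* Consider a step $t\le k^5$ with $D_t<6H$ that samples a less-sampled member $i$ of a hardest pair $\{i,j\}$. Then $|M_i^t-M_j^t|\le9Hs_i^t$. Hence $|\mu_i-\mu_j|\le11Hs_i^t$, and both means are within $10Hs_i^t$ of $l_t$.

There are $O(kL)$ such steps with $s_i^t>1/(11H)$. At any other such step, both alternatives are relevant, and the sample size of $i$ is at most $121\sigma^2H^2/(\mu_i-\mu_j)^2$. By (10), the total number of these steps is at most $(k+m^4)k^{o(1)}$.

Fix $0<\epsilon<1$ and let $T_1=\lfloor k^{\max(1,4\gamma)+\epsilon}\rfloor$. By fairness, w.h.p. at least $pT_1/2$ steps before $T_1$ sample a less-sampled member. Hence $D_t\ge6H$ for some $t\le T_1$, and (8) completes the proof. ∎

### Proof of Theorem 3

*Lower bounds.* In both cases, each alternative receives at most $n=m^2$ replications. Reveal all $n$ replications of every alternative, and order the resulting posterior means as $M_{(1)}>\dots>M_{(k)}$.

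Fix an integer $J$. For any proposed set of size $m$, match its $J$ lowest members with its $J$ highest nonmembers. In each pair, the member's posterior advantage is at most $M_{(m-J+1)}-M_{(m+J)}$. Uniform spacings have mean $1/(k+1)$, so this difference is $O(1/\rho)$ in probability.

Since $\rho s_n\to\infty$, each pair is correctly ordered with posterior probability at most $1/2+o(1)$. The pairs are conditionally independent. Thus $\limsup\mathrm{IPCS}_T\le2^{-J}$ for every $J$.

*Upper bounds.* Let $q'=(\mu_{\langle m\rangle}+\mu_{\langle m+1\rangle})/2$ and $\Delta_i=|\mu_i-q'|$. The spacing $\Phi(\mu_{\langle m\rangle})-\Phi(\mu_{\langle m+1\rangle})$ is $\mathrm{Beta}(1,k)$, so w.h.p. $\min_i\Delta_i\ge1/(\rho L)$. Under equal allocation with $T\ge km^2L^5$, Lemma 2(a) makes every estimation error smaller than this. This proves (b).

By Lemma 2(b), at most $5\rho y+2L^2$ alternatives have $\Delta_i\le y$ when $y\le1/(2L)$. Summing over dyadic ranges gives
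$$\sum_i\Delta_i^{-2}=O(kL^2+\rho^2L^4).\tag{11}$$

Consider a screening step at a time $t\le k^5$. By Lemma 2(a), an uncontested selected alternative has a larger true mean than every unselected one, so it belongs to the true top $m$. Likewise, an uncontested unselected alternative lies outside the true top $m$. The contested set therefore contains the same number $m'$ of selected and of true top-$m$ alternatives.

Let $i$ be sampled, and put $s=s_i^t$. All contested alternatives have estimation error at most $Hs$. Within the contested set, the $m'$th largest posterior mean is thus at least $q'-Hs$, and the $(m'+1)$th is at most $q'+Hs$. Alternative $i$ is within $9Hs$ of a contested posterior mean on the other side of the gap. It follows that $\Delta_i\le11Hs$.

So $i$ is sampled only while its sample size is at most $121\sigma^2H^2/\Delta_i^2$. By (11), screening ends within $O(kL^3+m^2L^6)$ replications. At that time $D_t\ge6H$, and (8) proves (a). ∎
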